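\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Aff}{\mathrm{Aff}_+}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cumulative Distribution Transform and Sparse Linear Classification: Three Quantiles Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
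\maketitle

\begin{abstract}
The Cumulative Distribution Transform (CDT) turns a signal class generated by a convex group of deformations into a convex set. Finite samples from two disjoint classes can then be separated by a hyperplane, but we show that the classes themselves sometimes cannot. We determine exactly when they can. For every convex group and every pair of mother densities, either the two classes have the same closure, so that no continuous classifier separates them, or they are strictly separated by a linear classifier that reads three averaged quantiles. Two are enough unless the group is the full affine group, and $d+2$ are enough for signals with $d$ channels. These classifiers come arbitrarily close to the best possible $\infty$-Wasserstein margin between a signal and a class. We also classify the closed convex groups of increasing homeomorphisms of the line. No compactness or smoothness is assumed.

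\medskip
\noindent\emph{Keywords:} Cumulative distribution transform, Linear separability, Convex groups
\end{abstract}

\section{Introduction}
\label{sec:intro}

Signals recorded from one source rarely coincide. They arrive shifted, stretched or warped, and a classifier has to ignore these changes. The Cumulative Distribution Transform (CDT) of Park, Kolouri, Kundu and Rohde \cite{PKKR} was designed for this situation. It replaces a density by the monotone map that carries a reference onto it, so that a warp of the domain acts only on the values of the transform.

The main result of that paper \cite[Theorem 5.6]{PKKR} concerns two disjoint classes, each obtained from one mother density by a set $\HH$ of deformations that is closed under inverses, compositions and convex combinations. It asserts that the classes are linearly separable in CDT space. Its proof shows that their convex hulls are disjoint, and then appeals to a separation lemma for compact sets. However, such a class is compact only when it consists of a single signal (Remark \ref{rem:compact}), and we will see that the conclusion can fail.

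Later results restrict the sets to be separated. Aldroubi et al.\ \cite[Theorem 3.7]{SCDT} separate finite subsets of the two classes, allowing signed signals. Moosm\"uller and Cloninger \cite[Section 4.2]{MC} separate a compact class from a closed one, and also treat compact classes in higher dimensions; see \cite{KKCM} for shears. These results do not need a group structure, but they do not cover two nontrivial classes generated by a group. Separability has also been studied for the Radon-CDT \cite{KPR}, and normalized versions of that transform handle affine deformations \cite{BBB,SBK}. Aldroubi, Li and Rohde \cite{ALR} showed that convexity of the group is equivalent to convexity of all transformed classes. They gave infinitely many convex groups and raised the problem of understanding their structure.

Here we settle the separation problem for entire classes in the model of \cite{PKKR}. We give a necessary and sufficient condition, and we show that the classifier can always be taken to have at most three steps, even when the group is infinite dimensional. The reason is that a convex group can preserve only very short linear relations among the points of the line.

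\subsection{The separation problem:}

We say that a continuous function $T$ on a Hilbert space \emph{separates} two sets $\hP$ and $\hQ$ if, for some $b\in\RR$,
\begin{equation}
T(u)<b<T(v)\qquad \forall u\in\hP,\ \forall v\in\hQ .
\label{eq:sep}
\end{equation}
The sets are \emph{linearly separable} if one can take $T=\ip{w}{\cdot}$ for some weight $w$. This is the notion used in \cite{PKKR}. It requires a single classifier to be correct on all deformations, including those absent from the training data.

\subsection{Two illustrative examples:}

With a uniform reference, the CDT of a density is its quantile function minus a fixed function. Let $f$ be the quantile function of the standard normal density.

First let $\HH$ consist of the smooth increasing diffeomorphisms that equal the identity outside a bounded set. This is a convex group. The normal densities with quantile functions $f$ and $g=f+1$ generate disjoint classes, because their tails differ. Take a smooth compactly supported $\chi$ with $\chi(0)=1$. For large $n$ the map $h_n(x)=x+\chi(x/n)$ belongs to $\HH$, and $h_n\circ f\to g$ in $L^2$. Hence no continuous $T$ satisfies \eqref{eq:sep}, although all hypotheses of \cite[Theorem 5.6]{PKKR} hold.

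Next let $\HH$ consist of all increasing homeomorphisms with $h(x+1)=h(x)+1$, and let $g=2f$. Choose $s<t$ with $1/2<f(t)-f(s)<1$. Then
\[
h(f(t))-h(f(s))<1<h(g(t))-h(g(s))\qquad\forall h\in\HH .
\]
Averaging over short intervals around $s$ and $t$ gives a weight with two steps that separates two infinite dimensional classes. Our main theorem says that every pair of classes behaves like one of these two examples.

Section \ref{sec:notation} fixes notation and Section \ref{sec:model} describes the generative model. Section \ref{sec:properties} develops the structure of convex groups, and Section \ref{sec:main} contains the separability theorems. Sampled data are treated in Section \ref{sec:algorithm}. The longer proofs are in the appendices.

\section{Notation and preliminaries}
\label{sec:notation}

A \emph{signal with $d$ channels} is a $d$-tuple of Borel probability measures on $\RR$ with finite second moments. It is \emph{atomless} if none of these measures has an atom, as is the case for densities. The theorem of \cite{PKKR} has $d=1$. The hand gesture experiment there has $d=2$, and the Radon-CDT computed at $d$ angles has $d$ channels.

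Let $\Omega$ be the disjoint union of $d$ copies of $\RR$, and $\Lambda$ the disjoint union of $d$ copies of $(0,1)$ with Lebesgue measure. We denote a point by its real coordinate and leave its channel implicit. Arithmetic refers to that coordinate, and maps into $\Omega$ always preserve channels.

The \emph{quantile function} $f:\Lambda\to\Omega$ of a signal is given in each channel by $f(s)=\inf\{x:J(x)\ge s\}$, where $J$ is the cumulative distribution function. It belongs to $L^2=L^2(\Lambda)$ and is nondecreasing in each channel, strictly so if the signal is atomless. For two signals, $\|f-g\|_\infty$ is the largest $\infty$-Wasserstein distance between corresponding channels.

Let $I_0$ be a positive reference density on an interval $X$, with finite second moment and distribution function $J_0$. In each channel the CDT of \cite{PKKR} is $(f\circ J_0-\id)\sqrt{I_0}$. The map $u\mapsto(u\circ J_0)\sqrt{I_0}$ is unitary from $L^2(0,1)$ onto $L^2(X)$. Thus the CDT and the quantile function differ by a fixed affine isometry, and we identify them. All results below hold for every reference, with a weight $w$ replaced by $(w\circ J_0)\sqrt{I_0}$.

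An \emph{$N$-step weight} is a linear combination of the indicator functions of at most $N$ disjoint intervals with compact closure in $\Lambda$. The corresponding classifier reads at most $N$ averaged quantiles.

\section{The Generative Model}
\label{sec:model}

\begin{definition}
\label{def:model}
A \emph{deformation} is a map $h:\Omega\to\Omega$ that is an increasing homeomorphism of each channel. A \emph{convex group} is a nonempty set $\HH$ of deformations closed under inverses, compositions and convex combinations. Two mother signals with quantile functions $f$ and $g$ generate the transformed classes
\[
\hP=\{h\circ f:h\in\HH\}\cap L^2,\qquad \hQ=\{h\circ g:h\in\HH\}\cap L^2 .
\]
We write $K(f)$ and $K(g)$ for the closures of these convex sets in $L^2$.
\end{definition}

If a density $p_0$ has quantile function $f$ and $h$ is differentiable, then $h'\,(p_0\circ h)$ has quantile function $h^{-1}\circ f$. This is the composition property of \cite{PKKR}, so Definition \ref{def:model} includes the classes used in the proof of their theorem. A group acting on an interval is included by extending its members by the identity. From now on $\HH$ is a convex group, and $\Aff$ denotes the group of all maps $x\mapsto\lambda x+\beta$ of $\RR$ with $\lambda>0$.

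\section{Convex Group Properties}
\label{sec:properties}

We first reduce to Lipschitz maps, by a symmetric form of the Yosida regularization \cite{Brezis}. Let $\GG$ be the convex group formed by the bi-Lipschitz members of $\HH$.

\begin{property}
\label{prop:reg}
\textbf{Regularization.} For each $h\in\HH$ there are $h^\varepsilon\in\GG$, $0<\varepsilon<1/2$, such that for every $x$ the point $h^\varepsilon(x)$ lies between $x$ and $h(x)$ and tends to $h(x)$ as $\varepsilon\to0$. Consequently $K(f)$ is the closure of $\GG\circ f$, it is invariant under $\GG$, and $g\in K(f)$ implies $K(g)\subset K(f)$.
\end{property}

For a tuple $x\in\Omega^n$ write $h(x)=(h(x_1),\dots,h(x_n))$, and let $O(x)=\{h(x):h\in\HH\}$ be its \emph{orbit}. We regard $O(x)$ as a subset of $\RR^n$, the channel of each coordinate being fixed. A \emph{relation at $x$} is a vector $c\in\RR^n$ such that
\[
c\cdot h(x)=c\cdot x\qquad\forall h\in\HH .
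\]
A \emph{circuit} is a nonzero relation whose support is minimal under inclusion. Its \emph{size} is the number of its nonzero entries. By Property \ref{prop:reg}, $\GG$ and $\HH$ have the same relations.

\begin{property}
\label{prop:open}
\textbf{Openness.} The orbit $O(x)$ is a convex, relatively open subset of the affine space $\{u: c\cdot u=c\cdot x\text{ for all relations $c$ at $x$}\}$.
\end{property}

Both properties are proved in Appendix \ref{app:open}. Let $F\subset\Omega$ be the closed set of points fixed by all of $\HH$. By the case $n=1$, the remaining orbits are open intervals, and so they are the components of $\Omega\setminus F$. We call them \emph{orbit intervals}. An orbit interval is \emph{affine} if every member of $\HH$ is affine on it. A \emph{link} is an affine bijection $\gamma:Z_1\to Z_2$ between orbit intervals, possibly equal, such that $h\circ\gamma=\gamma\circ h$ on $Z_1$ for all $h\in\HH$.

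\begin{property}
\label{prop:circuits}
\textbf{Short circuits.} Let $c$ be a circuit at $\xi\in\Omega^n$ with no zero entry.
\begin{enumerate}[i)]
\item If $n=1$, then $\xi_1\in F$. If $n\ge2$, then no $\xi_i$ lies in $F$.
\item If $n=2$, then $O(\xi)$ is the graph of a link.
\item If $n\ge3$, then the intervals $O(\xi_i)$ are affine, and each $h\in\HH$ has the same slope on all of them. Moreover $n\le d+2$, and if $d=1$ then $\HH=\Aff$.
\item Let $x_i$ lie in the channel of $\xi_i$ for each $i$. If $n=1$, or if $x_i\in O(\xi_i)$ for all $i$, then the sign of $c\cdot h(x)-c\cdot\xi$ does not depend on $h\in\HH$.
\end{enumerate}
\end{property}

The proof is in Appendix \ref{app:circuits}. Let $N=N(\HH)$ be the largest size of a circuit. Then
\begin{equation}
N\le d+2,\qquad\text{and}\qquad N\le 2\ \text{ if $d=1$ and $\HH\ne\Aff$}.
\label{eq:N}
\end{equation}

\begin{example}
A circuit of size $n$ gives an orbit of dimension $n-1$. Translations and isotropic scalings of a planar image act on its projection in direction $\theta_j$ by $x\mapsto\lambda x+\beta\cdot\theta_j$, with $\beta\in\RR^2$. This group has three parameters, so $N\le4$ for any number of angles.
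\end{example}

A tuple outside the closure of an orbit is always detected by a single circuit.

\begin{property}
\label{prop:tuples}
\textbf{Separation of tuples.} Let $x,y\in\Omega^n$, with $x_i$ and $y_i$ in the same channel for each $i$. Suppose that the distance $\delta$ from $y$ to $\overline{O(x)}$ in the maximum norm is positive. Then there are $\xi\in\overline{O(x)}$ and a circuit $c$ at $\xi$, with $\sum_i|c_i|=1$, such that
\[
c\cdot h(x)\le c\cdot\xi\quad\forall h\in\HH,\qquad y_i-\xi_i=\delta\sgn c_i\quad\text{whenever }c_i\neq0 .
\]
\end{property}

Circuits therefore determine the group up to closure. Let $\overline{\HH}$ be the set of deformations that are pointwise limits of sequences in $\HH$, and call $\HH$ \emph{closed} if $\overline\HH=\HH$.

\begin{property}
\label{prop:class}
\textbf{Classification.} A deformation $k$ lies in $\overline\HH$ if and only if $c\cdot k(\xi)=c\cdot\xi$ for every tuple $\xi$ and every circuit $c$ at $\xi$. For $d=1$, the closed convex groups are exactly $\Aff$ and the groups
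\begin{equation}
\{k:\ k=\id\text{ on }F,\quad k\circ\gamma=\gamma\circ k\ \ \forall\gamma\in\Gamma\},
\label{eq:class}
\end{equation}
where $F\subset\RR$ is closed and $\Gamma$ is a family of affine bijections between components of $\RR\setminus F$.
\end{property}

These two properties are proved in Appendix \ref{app:tuples}.

\begin{example}
Let $d=1$ and $F=\emptyset$. The links form a closed group of affine bijections of $\RR$. If one of them had a unique fixed point, all of $\HH$ would fix that point. The links are therefore translations, and they form the group $\{0\}$, $\tau\mathbb Z$ or $\RR$. Thus there are only four kinds of closed convex groups without a common fixed point: all increasing homeomorphisms, those with $h(x+\tau)=h(x)+\tau$ for a given $\tau>0$, the translations, and $\Aff$.
\end{example}

Tuples only give information about pointwise limits, whereas classifiers see limits in $L^2$. A sequence of deformations that converges pointwise may be very large on the tails of a signal. The last property says that it can be replaced by a sequence that converges in $L^2$.

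\begin{property}
\label{prop:closure}
\textbf{Closure.} If $h_n\in\HH$ and $h_n\circ f$ converges almost everywhere to a function $u\in L^2$, then $u\in K(f)$.
\end{property}

The proof is in Appendix \ref{app:closure}.

\section{Sparse Linear Separability in CDT space}
\label{sec:main}

We begin with a quantitative result, which allows atoms. Define
\[
D=\inf\{\|g-u\|_\infty:u\in K(f)\}\in[0,\infty].
\]
This is the $\infty$-Wasserstein distance from the second mother signal to the closure of the first class. It vanishes exactly when $g\in K(f)$. If $w\in L^2$ satisfies $\|w\|_1=1$ and $\ip{w}{\cdot}\le b$ on $\hP$, then H\"older's inequality gives $\ip wg-b\le D$. So no linear classifier has margin greater than $D$ at $g$. Weights with $N$ steps come arbitrarily close to this bound, and they also classify all of $\hQ$ correctly.

\begin{theorem}
\label{thm:margin}
\textbf{Optimal Margin with $N$ Steps.} For each $\delta$ with $0\le\delta<D$ there are an $N$-step weight $w$ with $\|w\|_1=1$ and a number $b$ such that
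\[
\ip{w}{h\circ f}\le b<\ip{w}{h\circ g}\quad\forall h\in\HH,\qquad\text{and}\qquad \ip wg>b+\delta .
\]
If the first mother signal is atomless, the first inequality is strict.
\end{theorem}

Our main result follows from it.

\begin{theorem}
\label{thm:main}
\textbf{Sparse Linear Separability Theorem in CDT Space.} Let $\HH$ be any convex group, and let the two mother signals be atomless. Then exactly one of the following holds.
\begin{enumerate}[a)]
\item $\hP$ and $\hQ$ are linearly separated, in the strict sense \eqref{eq:sep}, by a weight with at most $N\le d+2$ steps. For $d=1$ three steps suffice, and two suffice unless $\HH=\Aff$.
\item $\hP$ and $\hQ$ have the same closure in $L^2$, so that no continuous function separates them.
\end{enumerate}
If in every channel both mother signals have densities that are positive almost everywhere on $\RR$, then b) holds if and only if $g\circ f^{-1}\in\overline\HH$.
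\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. For one channel, they show that whenever a continuous nonlinear classifier on CDT space separates two such classes, a linear combination of three averaged quantiles does so too.

Signals with atoms obey a similar rule. If a continuous function separates the classes, then $g\notin K(f)$ and $f\notin K(g)$. Conversely, under these two conditions Theorem \ref{thm:margin} applies in both directions, and the difference of the two weights separates the classes strictly.

We can now identify the groups for which disjointness alone is enough.

\begin{corollary}
\label{cor:exact}
Let $d=1$ and let $\HH$ be a convex group of $C^1$ diffeomorphisms of $\RR$. The following are equivalent:
\begin{enumerate}[i)]
\item any two disjoint classes with continuous positive mother densities are linearly separable;
\item any two such classes are separated by a three-step weight;
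\item every $C^1$ diffeomorphism in $\overline\HH$ belongs to $\HH$.
\end{enumerate}
\end{corollary}

\begin{proof}
For such densities $k=g\circ f^{-1}$ is a $C^1$ diffeomorphism, and the classes are disjoint exactly when $k\notin\HH$. By Theorem \ref{thm:main} they are separated by a three-step weight if $k\notin\overline\HH$, and by no weight otherwise. Every increasing $C^1$ diffeomorphism $k$ arises in this way: take the first density proportional to $e^{-x^2}/(1+k(x)^2)$, and let the second be its image under $k$.
\end{proof}

\begin{example}
For $d=1$ the numbers of steps cannot be lowered. If $\HH$ contains the translations, a separating weight must have integral zero, so one step is not enough. A two-step weight with integral zero computes a multiple of the average over the later interval minus the average over the earlier one. If $\HH=\Aff$, this difference takes every positive value on every atomless class, so two steps are not enough.
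\end{example}

The alternative between linear separability and equal closures persists for a continuum of channels, as in the Radon-CDT \cite{KPR}. Let the channels be indexed by a finite measure space $\Theta$, so that $\Lambda=(0,1)\times\Theta$, and require deformations to be jointly measurable on $\RR\times\Theta$.

\begin{theorem}
\label{thm:continuum}
Let $f,g\in L^2(\Lambda)$ be strictly increasing in each channel. Then $\hP$ and $\hQ$ are linearly separable if and only if $K(f)\ne K(g)$.
\end{theorem}

The proof, in Appendix \ref{app:continuum}, is a projection argument and gives no sparsity.

\section{Computational Algorithm}
\label{sec:algorithm}

Suppose that $d$ is finite and the transform is recorded at $n$ points $t_1,\dots,t_n\in\Lambda$. The sampled classes are the orbits of $x=(f(t_i))_i$ and $y=(g(t_i))_i$. If these orbits are equal, the samples cannot distinguish the classes. Otherwise their closures differ, since a relatively open convex set is the relative interior of its closure. The closures are invariant under $\HH$, so after exchanging the classes if necessary we have $y\notin\overline{O(x)}$. Property \ref{prop:tuples} then gives
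\[
c\cdot h(x)\le c\cdot\xi=c\cdot h(\xi)<c\cdot h(y)\qquad\forall h\in\HH,
\]
where $c$ has at most $N$ nonzero entries. Hence the following procedure finds a classifier that fits any labeled training set. It needs only an upper bound for $N$, such as \eqref{eq:N}.
\begin{enumerate}
\item For each set of at most $N$ coordinates, test by linear programming whether the training data are linearly separable in those coordinates.
\item Return the first separating half-space found.
\end{enumerate}

Suppose that there are $m$ independent, identically distributed training examples. By \cite{BEHW}, with probability at least $1-\eta$, every hypothesis in a given family that fits them has error at most $C(\log\Pi(2m)+\log(2/\eta))/m$. Here $C$ is an absolute constant and $\Pi$ is the growth function of the family. Sauer's lemma gives $\Pi(2m)\le n^N(2m+1)^{N+1}$ for our half-spaces, so the error is
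\[
O\!\left(\frac{N\log(2nm)+\log(2/\eta)}{m}\right).
\]
The dependence on the resolution $n$ is logarithmic, uniformly over all convex groups.

\section{Discussion and conclusions}

We have shown that two classes of densities generated by a convex group are either indistinguishable by continuous classifiers in CDT space or separable by a step weight, with a number of steps bounded in terms of the number of channels alone. This gives the exact range of validity of the theorem of \cite{PKKR} and strengthens its conclusion throughout that range. Property \ref{prop:class} also describes, up to closure, all the convex groups considered in \cite{ALR} for one dimensional signals.

The results have limitations. The proofs use the group structure, so for general convex sets of deformations the results of \cite{SCDT,MC} remain the relevant ones. The margin in Theorem \ref{thm:margin} is measured between one signal and a class. A uniform margin between two classes need not exist: under $\Aff$, for instance, every class accumulates at the point masses. Finally, we have not treated additive noise, whose effect on the CDT is studied in \cite{AKS}.

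\appendix

\section{Proof for regularization and openness properties}
\label{app:open}

For $h\in\HH$ and $t\in[0,1]$ put $h_{[t]}=(1-t)\id+th\in\HH$. We will use the following consequence of monotonicity: if deformations converge on a dense set to a deformation, then they and their inverses converge at every point.

\begin{proof}[Proof of Property \ref{prop:reg}]
Set $h^\varepsilon=h_{[1-\varepsilon]}\circ h_{[\varepsilon]}^{-1}\in\HH$. Each difference quotient of $h^\varepsilon$ has the form
\[
\frac{\varepsilon a+(1-\varepsilon)a'}{(1-\varepsilon)a+\varepsilon a'},\qquad a,a'>0,
\]
and so lies between $\varepsilon/(1-\varepsilon)$ and $(1-\varepsilon)/\varepsilon$. Hence $h^\varepsilon\in\GG$. Let $y=h_{[\varepsilon]}^{-1}(x)$. If $h(y)\ge y$, then
\[
y\le x=h_{[\varepsilon]}(y)\le h_{[1-\varepsilon]}(y)=h^\varepsilon(x)\le h(y)\le h(x).
\]
If $h(y)\le y$, all these inequalities are reversed. As $\varepsilon\to0$ we have $y\to x$, so $h^\varepsilon(x)\to h(x)$.

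If $h\circ f\in L^2$, dominated convergence now gives $h^\varepsilon\circ f\to h\circ f$ in $L^2$. Members of $\GG$ act continuously on $L^2$ by composition and preserve $\hP$. The statements about $K(f)$ follow.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:open}]
Let $h\in\HH$, $z=h-\id$, $x\in\Omega$ and $y=h_{[t]}^{-1}(x)$. Since $x=y+tz(y)$,
\begin{equation}
\frac{h_{[t]}^{-1}(x)-x}{t}=-z(y)\longrightarrow-z(x)\qquad(t\downarrow0).
\label{eq:reverse}
\end{equation}
Now let $x$ be a tuple. Its orbit is convex, and the affine space in the statement is its affine hull. Suppose that $c\cdot u\le c\cdot x$ for all $u\in O(x)$. Taking $u=h(x)$ gives $c\cdot z(x)\le0$. Taking $u=h_{[t]}^{-1}(x)$ and using \eqref{eq:reverse} gives $c\cdot z(x)\ge0$. Thus every functional supporting $O(x)$ at $x$ is constant on $O(x)$, which means that $x$ is a relative interior point. The same argument applies at every point of the orbit.
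\end{proof}

\section{Proof for short circuit property}
\label{app:circuits}

\begin{lemma}
\label{lem:affine}
Let $Z$ be an orbit interval. If all members of $\GG$ are affine on one nonempty open interval $Z'\subset Z$, then $Z$ is affine. An affine orbit interval is either a half-line with endpoint $e$, on which $h(x)-x=(\lambda_h-1)(x-e)$, or a whole channel, on which $h(x)-x=(\lambda_h-1)x+\beta_h$.
\end{lemma}

\begin{proof}
By Property \ref{prop:reg} all members of $\HH$ are affine on $Z'$. For $h,k\in\HH$, the map $k=(k\circ h)\circ h^{-1}$ is then affine on $h(Z')$. These open intervals cover $Z$, so $k$ is affine on $Z$. Finite endpoints of $Z$ are fixed by $\HH$. If there were two of them, $\HH$ would fix $Z$ pointwise, which is impossible.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:circuits}]
The $i$th unit vector is a relation exactly when $\xi_i\in F$. Together with minimality of the support, this proves i). Every relation at $\xi$ is a multiple of $c$, since two independent relations could be combined to cancel an entry. By Property \ref{prop:open}, $O(\xi)$ is therefore an open convex subset of the hyperplane $\{u:c\cdot u=c\cdot\xi\}$.

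If $n=2$, this hyperplane is the graph of an invertible affine map $\gamma$. The two projections of $O(\xi)$ are $O(\xi_1)$ and $O(\xi_2)$, so $O(\xi)$ is the graph of the bijection $\gamma:O(\xi_1)\to O(\xi_2)$. Invariance of this graph under $\HH$ says that $\gamma$ is a link. This proves ii).

Let $n\ge3$. Choose $r>0$ such that $(\xi_i+s_i/c_i)_i\in O(\xi)$ whenever $\sum_is_i=0$ and all $|s_i|<r$. Fix $h\in\HH$ and put $\phi_i(s)=c_i\bigl(h(\xi_i+s/c_i)-h(\xi_i)\bigr)$. Since $h$ preserves $O(\xi)$, we obtain the Pexider equation (see \cite{Aczel})
\[
\sum_i\phi_i(s_i)=0\qquad\text{whenever }\sum_is_i=0,\ |s_i|<r .
\]
Taking two nonzero arguments gives $\phi_i(s)=-\phi_j(-s)$ for $i\ne j$. As there are at least three indices, all $\phi_i$ equal one odd function $\phi$. Taking three arguments gives $\phi(s)+\phi(s')=\phi(s+s')$ for $|s|,|s'|,|s+s'|<r$. By continuity, $\phi(s)=\lambda_hs$ on $(-r,r)$. So $h$ has slope $\lambda_h$ on a neighborhood of each $\xi_i$, and these neighborhoods do not depend on $h$. By Lemma \ref{lem:affine} the intervals $O(\xi_i)$ are affine, with common slope $\lambda_h$.

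The formulas in that lemma express $h(\xi)-\xi$ as a linear function of $\lambda_h-1$ and of at most one offset $\beta_h$ per channel. Hence $n-1=\dim O(\xi)\le d+1$. If $d=1$, the offset must occur, so $\HH\subset\Aff$, and the convex set of pairs $(\lambda_h,\beta_h)$ has dimension two. Thus $\HH$ is a subgroup with nonempty interior in the connected group $\Aff$, and $\HH=\Aff$. This proves iii).

For iv), the quantity $c\cdot h(x)-c\cdot\xi$ equals
\[
c_1\bigl(h(x_1)-h(\xi_1)\bigr),\qquad c_2\bigl(h(x_2)-h(\gamma(x_1))\bigr),\qquad \lambda_h\,c\cdot(x-\xi)
\]
in the cases $n=1$, $n=2$ and $n\ge3$, respectively. Since $h$ is strictly increasing, in each case the sign is the same as for $h=\id$.
\end{proof}

\section{Proof for tuple separation and classification properties}
\label{app:tuples}

\begin{proof}[Proof of Property \ref{prop:tuples}]
Let $\xi$ be a point of $\overline{O(x)}$ nearest to $y$ in the maximum norm. Separate $\overline{O(x)}$ from the open cube of radius $\delta$ about $y$. This gives $a\in\RR^n$ with $\sum_i|a_i|=1$ and
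\[
a\cdot u\le a\cdot y-\delta\qquad\forall u\in\overline{O(x)} .
\]
Since $|y_i-\xi_i|\le\delta$ for all $i$, equality holds at $u=\xi$, and $y_i-\xi_i=\delta\sgn a_i$ whenever $a_i\neq0$. The set $\overline{O(x)}$ is invariant, so it contains $O(\xi)$. Thus $a$ attains its maximum over $O(\xi)$ at $\xi$. By Property \ref{prop:open}, $a$ is a relation at $\xi$.

We pass to a circuit by the standard argument for elementary vectors \cite{Rock}. Consider the relations $c$ at $\xi$ that satisfy
\[
c_i=0\ \text{ if }a_i=0,\qquad c_ia_i\ge0\ \ \forall i,\qquad\sum_ic_i\sgn a_i=1 .
\]
They form a compact polytope containing $a$. Let $c$ be a vertex that minimizes $c\cdot(x-\xi)$. Then $c\cdot(x-\xi)\le a\cdot(x-\xi)\le0$. If $c$ were not a circuit, the relations supported in its support would form a space of dimension at least two. This space would contain some $c'\ne0$ with $\sum_ic_i'\sgn a_i=0$. Both $c\pm\varepsilon c'$ would then lie in the polytope for small $\varepsilon$, which is impossible at a vertex. So $c$ is a circuit, and its nonzero entries have the signs of those of $a$.

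Discard the coordinates where $c_i=0$. If at least two remain, no remaining $\xi_i$ is fixed. Since $\xi_i\in\overline{O(x_i)}$ and the endpoints of an orbit interval are fixed, we then have $O(\xi_i)=O(x_i)$. Thus Property \ref{prop:circuits} iv) applies in all cases. It turns $c\cdot x\le c\cdot\xi$ into $c\cdot h(x)\le c\cdot\xi$ for all $h\in\HH$.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:class}]
Pointwise limits preserve relations. Conversely, let $k$ preserve all circuits. Suppose that $y=k^{-1}(x)\notin\overline{O(x)}$ for some tuple $x$. Property \ref{prop:tuples} gives a circuit $c$ at some $\xi$ with $c\cdot x\le c\cdot\xi$ and $c_i(y_i-\xi_i)>0$ on its support. Since $k$ is increasing, $c_i(x_i-k(\xi_i))>0$ there. Summing gives $c\cdot x>c\cdot k(\xi)=c\cdot\xi$, a contradiction.

Hence $k^{-1}$ can be approximated by members of $\HH$ on every finite set. Some sequence $h_n\in\HH$ therefore converges to $k^{-1}$ on a countable dense set. Then $h_n^{-1}\to k$ pointwise, so $k\in\overline\HH$.

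If $d=1$ and $\HH\neq\Aff$, all circuits have size one or two. By Property \ref{prop:circuits}, $\overline\HH$ is then the group \eqref{eq:class}, with $F$ the fixed set and $\Gamma$ the family of links. Conversely, the conditions in \eqref{eq:class} are preserved by inverses, compositions, convex combinations and pointwise limits. The same is true of membership in $\Aff$.
\end{proof}

\section{Proof for closure property}
\label{app:closure}

Let $V$ be the linear span of the functions $h-\id$ with $h\in\GG$. Its members are real Lipschitz functions on $\Omega$, and it contains the difference of any two members of $\GG$. Call a finite signed Borel measure $\mu$ on $\Omega$ an \emph{annihilator} if $\int|x|\,d|\mu|<\infty$ and $\int v\,d\mu=0$ for all $v\in V$.

The next lemma passes to a limit under the integral without any domination. Its strategy, localization by an algebra of multipliers, comes from the Stone--Weierstrass theorem for modules \cite{Nachbin}.

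\begin{lemma}
\label{lem:annihilator}
Let $\mu$ be an annihilator. If $v_n\in V$ converge $|\mu|$-almost everywhere to $v_\infty\in L^1(|\mu|)$, then $\int v_\infty\,d\mu=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: multipliers.} Let $h,k\in\GG$ and $\alpha\in(0,1)$. Put $z=(h-\id)/2$ and $\Delta_k(x,a)=(k(x+a)-k(x))/a$, and define
\begin{equation}
\varphi(x)=\begin{cases}\Delta_k(x,z(x))-\Delta_k(x,\alpha z(x)),& z(x)\ne0,\\ 0,& z(x)=0.\end{cases}
\label{eq:multiplier}
\end{equation}
This function is bounded, Borel, and continuous on $\{z\neq0\}$. We claim that $\varphi\mu$ is an annihilator whenever $\mu$ is.

Let $v=l-\id$ with $l\in\GG$. For $t\in[0,1]$ and $s\in[0,1/2]$, the map $\id+tz+sv$ is a convex combination of $\id$, $h$ and $l$, so it lies in $\GG$. Let $\rho=\mathbf 1_{[0,1]}-\alpha^{-1}\mathbf 1_{[0,\alpha]}$, and for $0<s\le1/2$ set
\[
B_s(x)=\int_0^1\rho(t)\,\frac{k(x+tz(x)+sv(x))-k(x+tz(x))}{s}\,dt .
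\]
For each $t$ the quotient, as a function of $x$, lies in $V$ and is bounded in absolute value by $\mathrm{Lip}(k)|v(x)|$. By Fubini's theorem $\int B_s\,d\mu=0$.

If $z(x)=0$, then $B_s(x)=0$ because $\int\rho=0$. If $z(x)\ne0$, then $k$ is differentiable at $x+tz(x)$ for almost every $t$, and therefore
\[
\lim_{s\downarrow0}B_s(x)=v(x)\int_0^1\rho(t)\,k'(x+tz(x))\,dt=v(x)\varphi(x).
\]
Dominated convergence gives $\int v\varphi\,d\mu=0$. These functions $v$ span $V$, so the claim follows.

\emph{Step 2: multipliers separate unrelated points.} Call $(x,y)\in\Omega^2$ \emph{free} if $x$ lies in a non-affine orbit interval and there is no nonzero relation at $(x,y)$. We show that for each free pair some function \eqref{eq:multiplier} satisfies
\begin{equation}
z(x)\ne0,\qquad z(y)\ne0,\qquad\varphi(x)\ne\varphi(y).
\label{eq:free}
\end{equation}
Apply Property \ref{prop:open} to the convex group $\GG$. It gives $r>0$ such that $(z(x),z(y))$ takes every value in $[-r,r]^2$ as $h$ ranges over $\GG$. If \eqref{eq:free} always failed, then for each $k$ and $\alpha$ we would have
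\[
\Delta_k(x,a)-\Delta_k(x,\alpha a)=\Delta_k(y,r)-\Delta_k(y,\alpha r)=:C\qquad(0<a\le r).
\]
Summing over $a=r,\alpha r,\dots,\alpha^{j-1}r$ gives $jC=\Delta_k(x,r)-\Delta_k(x,\alpha^jr)$. The right side is bounded in $j$, so $C=0$. Hence $\Delta_k(x,\alpha r)=\Delta_k(x,r)$ for all $\alpha$, and every $k\in\GG$ is affine on $[x,x+r]$. By Lemma \ref{lem:affine} the orbit interval of $x$ is affine, a contradiction.

Condition \eqref{eq:free} is open in $(x,y)$. By the Lindel\"of property, countably many functions $\varphi_1,\varphi_2,\dots$ of the form \eqref{eq:multiplier} separate all free pairs. (If there are no free pairs, take them all to be zero.) Let $\Psi=(\varphi_j)_j$. This is a Borel map from $\Omega$ into a compact product of intervals.

\emph{Step 3: $V$ is finite dimensional on each fiber $E$ of $\Psi$.} Suppose that $E$ contains a point $x$ of a non-affine orbit interval. For $y\in E$ the pair $(x,y)$ is not free, so it has a nonzero relation. The coefficient of $y$ is nonzero because $x\notin F$. Thus $v(x)$ determines $v(y)$ for all $v\in V$, and $\dim V|_E\le1$. If there is no such $x$, then $E$ lies in the union of $F$ and the affine orbit intervals. There are at most $2d$ of these by Lemma \ref{lem:affine}. Members of $V$ vanish on $F$ and are affine on each of them, so again $\dim V|_E<\infty$.

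\emph{Step 4: disintegration.} Iterating Step 1 shows that the signed measure $\Psi_\#(v_n\mu)$ annihilates every polynomial in finitely many coordinates. By the Stone--Weierstrass theorem it is zero.

We may assume that $|\mu|$ is a probability measure. Write $\mu=\sigma|\mu|$ with $|\sigma|=1$, and put $\pi=\Psi_\#|\mu|$. The disintegration theorem \cite[Theorem 5.3.1]{AGS} gives probability measures $\nu_\zeta$ with $|\mu|=\int\nu_\zeta\,d\pi(\zeta)$ and $\nu_\zeta(\Psi^{-1}(\zeta))=1$ for $\pi$-almost every $\zeta$. The density of $\Psi_\#(v_n\mu)$ with respect to $\pi$ is $\zeta\mapsto\int v_n\sigma\,d\nu_\zeta$. So for $\pi$-almost every $\zeta$, all $v_n$ are $\nu_\zeta$-integrable, $\int v_n\sigma\,d\nu_\zeta=0$ for all $n$, and $v_n\to v_\infty$ $\nu_\zeta$-almost everywhere.

Fix such a $\zeta$. By Step 3 the $v_n$ span a finite dimensional subspace of $L^1(\nu_\zeta)$. Such a subspace is closed under convergence in measure, so it contains $v_\infty$. Hence $\int v_\infty\sigma\,d\nu_\zeta=0$. Integration in $\zeta$ completes the proof.
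\end{proof}

\begin{lemma}
\label{lem:normal}
Let $\omega\in L^2$, and suppose that $\ip{\omega}{\cdot}$ attains its maximum over $K(f)$ at $\kappa$. Then:
\begin{enumerate}[i)]
\item $\ip{\omega}{h\circ\kappa}=\ip\omega\kappa$ for all $h\in\GG$;
\item $\ip\omega\psi=0$ whenever $\psi\in L^2$ is an almost everywhere limit of functions $v_n\circ\kappa$ with $v_n\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\in\GG$ and $z=h-\id$. Invariance of $K(f)$ gives $\ip{\omega}{z\circ\kappa}\le0$ and $\ip{\omega}{h_{[t]}^{-1}\circ\kappa-\kappa}\le0$. In \eqref{eq:reverse} we have $|z(y)|\le|z(x)|+t\,\mathrm{Lip}(z)|z(y)|$, so $|z(y)|\le2|z(x)|$ for small $t$, uniformly in $x$. Dividing the second inequality by $t$ and using dominated convergence gives $\ip\omega{z\circ\kappa}\ge0$. This proves i).

By i), $\mu=\kappa_\#(\omega\,ds)$ is an annihilator; its first moment is finite by the Cauchy--Schwarz inequality. Let $v_\infty=\lim v_n$ where a finite limit exists, and $v_\infty=0$ elsewhere. Since $|\mu|\le\kappa_\#(|\omega|\,ds)$, the limit exists $|\mu|$-almost everywhere and $\int|v_\infty|\,d|\mu|\le\|\omega\|_2\|\psi\|_2$. Lemma \ref{lem:annihilator} gives $\ip\omega\psi=\int v_\infty\,d\mu=0$.
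\end{proof}

\begin{remark}
\label{rem:compact}
If $\hP$ is compact, every $\omega\in L^2$ attains its maximum at some $\kappa\in\hP$. By i) and Property \ref{prop:reg}, $\ip\omega\cdot$ is then constant on $\hP$. So a compact class is a single point.
\end{remark}

\begin{proof}[Proof of Property \ref{prop:closure}]
We may assume that $h_n\in\GG$. Indeed, we can choose $\varepsilon_n$ so that $h_n^{\varepsilon_n}\circ f-h_n\circ f\to0$ in measure, and then pass to a subsequence.

Fix $t\in(0,1)$, and let $f_t=(1-t)f+tu$ be the displacement interpolation \cite{McCann}. The maps $\Phi_n=((1-t)\id+th_n)^{-1}\in\GG$ have Lipschitz constant at most $1/(1-t)$. Therefore
\[
|\Phi_n\circ f_t-f|\le\frac{t}{1-t}\,|u-h_n\circ f|\longrightarrow0\quad\text{almost everywhere}.
\]
In particular $(\Phi_n)$ is bounded at some point of each channel. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to a nondecreasing Lipschitz map $\Phi$, and $\Phi\circ f_t=f$ almost everywhere.

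Let $\kappa$ be the point of $K(f)$ nearest to $f_t$ in $L^2$, and put $\omega=f_t-\kappa$. Then $\ip\omega\cdot$ attains its maximum over $K(f)$ at $\kappa$. Lemma \ref{lem:normal} ii), with $v_n=\Phi_n-\id$, gives $\ip\omega{\Phi\circ\kappa-\kappa}=0$. Since $\Phi$ is nondecreasing,
\[
\ip{\omega}{f-\kappa}=\ip{f_t-\kappa}{\Phi\circ f_t-\Phi\circ\kappa}\ge0 .
\]
But $f\in K(f)$, so $\ip\omega{f-\kappa}=0$ and the maximum is also attained at $f$. Apply Lemma \ref{lem:normal} ii) at $f$, with $v_n=h_n-\id$. It gives $\ip\omega{u-f}=0$. Hence
\[
\|\omega\|_2^2=t\ip\omega{u-f}+\ip\omega{f-\kappa}=0 .
\]
Thus $f_t\in K(f)$. Letting $t\to1$ shows that $u\in K(f)$.
\end{proof}

\section{Proof for Theorems \ref{thm:margin} and \ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
Let $t_1,t_2,\dots$ be distinct continuity points of $g$ that are dense in $\Lambda$. Let $\delta_n$ be the distance, in the maximum norm, from $(g(t_i))_{i\le n}$ to the orbit of $(f(t_i))_{i\le n}$.

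We first show that $\delta_n>\delta$ for some $n$. Otherwise there are $h_n\in\HH$ with
\[
|h_n(f(t_i))-g(t_i)|\le\delta+1/n\qquad(i\le n).
\]
Pass to a subsequence along which $h_n\circ f$ converges at every $t_i$. The function $u=\limsup h_n\circ f$ is finite and nondecreasing in each channel. By monotonicity, $h_n\circ f\to u$ at every continuity point of $u$, and hence almost everywhere. Also $|u-g|\le\delta$ at every $t_i$, and so at every common continuity point of $u$ and $g$. Thus $u\in L^2$, and Property \ref{prop:closure} gives $u\in K(f)$. This yields $D\le\delta$, a contradiction.

Fix $n$ with $\delta_n>\delta$. Apply Property \ref{prop:tuples} to $x=(f(t_i))_{i\le n}$ and $y=(g(t_i))_{i\le n}$, and put $b=c\cdot\xi$. The support $S$ of $c$ has at most $N$ elements. For $i\in S$ let
\[
A_i=(t_i-\eta,t_i)\ \text{ if }c_i>0,\qquad A_i=(t_i,t_i+\eta)\ \text{ if }c_i<0 .
\]
Choose $\eta>0$ so small that these intervals are disjoint, have compact closure in $\Lambda$, and satisfy $|g-g(t_i)|<\delta_n-\delta$ on $A_i$. Then for $s\in A_i$,
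\[
c_i\bigl(f(s)-x_i\bigr)\le0,\qquad c_i\bigl(g(s)-\xi_i\bigr)>|c_i|\,\delta\ge0 ,
\]
and the first inequality is strict if $f$ is strictly increasing.

Put $w=\eta^{-1}\sum_{i\in S}c_i\mathbf 1_{A_i}$. Then $\|w\|_1=1$ and $\ip wg>b+\delta$. Every $h\in\HH$ is strictly increasing, so
\[
\ip{w}{h\circ f}\le c\cdot h(x)\le b=c\cdot h(\xi)<\ip w{h\circ g}.
\]
The first inequality is strict when the first mother signal is atomless.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $K(f)=K(g)$, a continuous function that is less than $b$ on $\hP$ is at most $b$ on $\hQ$. So b) excludes separation, and in particular excludes a).

If $K(f)\ne K(g)$, Property \ref{prop:reg} shows that $g\notin K(f)$ or $f\notin K(g)$. In the first case $D>0$, and Theorem \ref{thm:margin} with $\delta=0$ gives a strictly separating $N$-step weight. In the second case we exchange the classes and change the signs of $w$ and $b$. The bounds on the number of steps are \eqref{eq:N}.

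Finally, suppose that the densities are positive almost everywhere. Then $f$ and $g$ are homeomorphisms from $\Lambda$ onto $\Omega$, and $k=g\circ f^{-1}$ is a deformation. If b) holds, some sequence $h_n\circ f$ converges to $g$ almost everywhere. Then $h_n\to k$ on a dense set, so $k\in\overline\HH$. Conversely, if $h_n\to k$ pointwise, then $h_n\circ f\to g$ and $h_n^{-1}\circ g\to f$ pointwise. Properties \ref{prop:closure} and \ref{prop:reg} give $K(f)=K(g)$.
\end{proof}

\section{Proof for Theorem \ref{thm:continuum}}
\label{app:continuum}

\begin{proof}
In this setting let $\GG$ consist of the $h\in\HH$ that are bi-Lipschitz uniformly in $\theta$ and satisfy $h(0,\cdot)\in L^2(\Theta)$. This is a convex group acting continuously on $L^2$. The Lipschitz bounds for $h^\varepsilon$ in Appendix \ref{app:open} do not depend on the channel. If $h\circ f\in L^2$, then $h^\varepsilon\circ f\in L^2$, and the estimate $|h^\varepsilon(0,\theta)|\le|h^\varepsilon\circ f|+|f|/\varepsilon$ shows that $h^\varepsilon\in\GG$. Hence the conclusions of Property \ref{prop:reg} about $K(f)$ and $K(g)$ remain valid. So does Lemma \ref{lem:normal} i), whose proof uses only this invariance, \eqref{eq:reverse} and dominated convergence.

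Equal closures exclude separation as before. If the closures differ, we may assume by symmetry that $g\notin K(f)$. Let $\kappa$ be the point of $K(f)$ nearest to $g$, and put $\omega=g-\kappa\ne0$ and $b=\ip\omega\kappa$. Then $\ip\omega\cdot\le b$ on $K(f)$. By Lemma \ref{lem:normal} i),
\begin{equation}
\ip{\omega}{h\circ g}-b=\int_\Lambda(g-\kappa)(h\circ g-h\circ\kappa)\qquad\forall h\in\GG,
\label{eq:positive}
\end{equation}
and the integrand is nonnegative.

We claim that $\ip\omega u>b$ for every $u\in K(g)$ that is strictly increasing in each channel. Take $h_n\in\GG$ with $h_n\circ g\to u$ in $L^2$ and almost everywhere. In almost every channel the convergence holds at almost every $s$. In such a channel, let $s$ be a point of convergence at which $g$ is continuous and $\kappa(s)<g(s)$. Choose a point of convergence $s'<s$ with $g(s')>\kappa(s)$. Then
\[
\liminf_n\bigl(h_n(g(s))-h_n(\kappa(s))\bigr)\ge u(s)-u(s')>0 .
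\]
The case $\kappa(s)>g(s)$ is symmetric. So the lower limit of the integrand in \eqref{eq:positive} is positive almost everywhere on $\{\omega\ne0\}$, and Fatou's lemma proves the claim.

The claim shows that $\ip\omega\cdot>b$ on $\hQ$. Since $\ip\omega f\le b$, it also shows that $f\notin K(g)$. Repeating the argument with the classes exchanged gives $\omega'$ and $b'$ such that $\ip{\omega'}\cdot\le b'$ on $\hQ$ and $\ip{\omega'}\cdot>b'$ on $\hP$. The weight $\omega-\omega'$ and the threshold $b-b'$ then satisfy \eqref{eq:sep}.
\end{proof}

\end{document}
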